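# On the Iterates of an Implicit Method for Mixed Monotone Variational Inequalities: Oscillating Errors and Prescribed Subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable mixed monotone variational inequality with a weak-to-strong continuous operator $T$, the implicit method of Wang, Yang, and He converges weakly and its error has a limit. We study what remains without this continuity, for the exact method with constant step size $\rho$ in a separable infinite-dimensional Hilbert space. Up to null sequences, the error sequences arising from hemicontinuous operators are exactly the bounded nonnegative sequences whose increments have a nonincreasing square-summable majorant. For $L$-Lipschitz operators, the upper limit of the error is at most $\sqrt{1+\rho^2L^2}$ times its lower limit, and this constant is best possible. Every weakly convergent sequence is asymptotic in norm to a subsequence of the iterates for some hemicontinuous operator. We also give a subspace and a convex cone whose Douglas–Rachford shadow sequence has a strong cluster point but does not converge strongly.

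## 1. Introduction

Let $H$ be a real Hilbert space. Let $T:H\to H$ be monotone and *hemicontinuous* (weakly continuous along line segments), and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. The *mixed monotone variational inequality* (MMVI) asks for $u^*\in H$ such that
$$\langle Tu^*,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge0,\quad\forall v\in H.\tag{1.1}$$
When $\varphi$ is the indicator $\iota_K$ of a closed convex set $K$, this becomes the *variational inequality* (VI)
$$u^*\in K,\qquad\langle Tu^*,v-u^*\rangle\ge0,\quad\forall v\in K.\tag{1.2}$$
We write $J_\rho^T=(I+\rho T)^{-1}$ and $J_\rho^\varphi=(I+\rho\partial\varphi)^{-1}$ for the resolvents, and $P_K$ for the projection onto $K$. We use the following standard facts (see [1]).

(i) A map $J:H\to H$ is the resolvent of a maximal monotone operator if and only if it is firmly nonexpansive, that is, $2J-I$ is nonexpansive.

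(ii) A monotone map $A:H\to H$ is maximal if and only if it is hemicontinuous. If, moreover, $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $A$ is onto.

(iii) The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.

(iv) (Kirszbraun–Valentine) A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

Lu, Xu, and Yin [2] proved weak convergence of the implicit method of Wang, Yang, and He [3] when $T$ is *weak-to-strong continuous*, meaning that $x^k\rightharpoonup x$ implies $Tx^k\to Tx$. Their argument yields more: the distance from the iterates to their weak limit converges. Weak convergence is now known without this hypothesis (see Remark 2.1), and we ask what else survives. Our answers concern the exact method with constant parameters, in a separable infinite-dimensional space.

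Proposition 2.2 and Theorem 4.1 determine the possible error sequences up to null sequences. They also give the best bound on the oscillation of the error for Lipschitz operators. In particular, the error can fail to have a limit however small the positive Lipschitz bound is.

Theorem 4.3 shows that every weakly convergent sequence is asymptotic to a subsequence of the iterates for a suitable hemicontinuous $T$. Consequently, if a property of sequences holds for all runs of the method, passes to subsequences, and is unaffected by norm-null perturbations, then it already follows from weak convergence.

Section 5 shows that the error can oscillate for the Douglas–Rachford algorithm even in a convex feasibility problem.

## 2. The Implicit Method

Fix $\rho>0$ and $\gamma\in(0,2)$, and assume that (1.1) has a solution. With a constant parameter and no errors, the method of [3] reads
$$(I+\rho T)u^{k+1}=(I+\rho T)u^k-\gamma e(u^k,\rho),\qquad e(u,\rho):=u-J_\rho^\varphi(u-\rho Tu).\tag{2.1}$$
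Every example for (2.1) is thus also an example for the inexact method studied in [2, 3]. In the variable $z^k=u^k+\rho Tu^k$, it is the relaxed Douglas–Rachford iteration [4]
$$z^{k+1}=z^k-\gamma Gz^k,\qquad G:=J_\rho^T-J_\rho^\varphi(2J_\rho^T-I),\tag{2.2}$$
and $u^k=J_\rho^Tz^k$ is called the *shadow sequence*.

*Remark 2.1.* The sequence $\{u^k\}$ converges weakly to a solution. This is due to Svaiter [5]; see [1, Theorem 26.11] for all $\gamma\in(0,2)$ and [6] for variable step sizes.

Failure of strong convergence for related iterations goes back to Genel and Lindenstrauss [7], Güler [8], and Hundal [9]; a recent example is due to Bauschke and Tung [10]. For Douglas–Rachford shadows it was shown by Bùi and Combettes [11], and by Bùi, Luo, and Wang [12] for a hyperplane and a cone. In all these examples the sequence is Fejér monotone, or differs from a Fejér monotone sequence by a strongly convergent one. Its distance to each solution therefore converges, so it is an *Opial sequence* in the terminology of [13]. We know of no earlier shadow sequence for a solvable problem that lacks this property.

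Call a real sequence $\{d_k\}$ *slow* if there is a nonincreasing sequence $\{r_k\}$ with
$$|d_{k+1}-d_k|\le r_k,\qquad\sum_{k=0}^\infty r_k^2<\infty.\tag{2.3}$$
The following restrictions on the error are consequences of known estimates; for (b), compare [5, 14].

**Proposition 2.2.** *Let $\{u^k\}$ be generated by (2.1), let $u^*$ solve (1.1), and put $d_k=\|u^k-u^*\|$.*

(a) *$\{d_k\}$ is bounded and slow.*

(b) *$\lim_k\,(d_k^2+\rho^2\|Tu^k-Tu^*\|^2)$ exists.*

(c) *If $T$ is weak-to-strong continuous, then $\lim_kd_k$ exists.*

(d) *If $T$ is $L$-Lipschitz, then $\limsup_kd_k\le\sqrt{1+\rho^2L^2}\,\liminf_kd_k$.*

(e) *If $T$ is continuous at $u^*$ and $\liminf_kd_k=0$, then $d_k\to0$.*

*Proof.* Since $I-2G=(2J_\rho^\varphi-I)(2J_\rho^T-I)$, the map $G$ is firmly nonexpansive and $I-\gamma G$ is nonexpansive. Also $G$ vanishes at $z^*=u^*+\rho Tu^*$, so
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\gamma(2-\gamma)\|Gz^k\|^2.$$
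Hence $r_k=\|z^{k+1}-z^k\|$ is nonincreasing and square summable. As $J_\rho^T$ is nonexpansive, (a) follows.

We have $\rho^{-1}Gz^k-Tu^k\in\partial\varphi(u^k-Gz^k)$ and $-Tu^*\in\partial\varphi(u^*)$. Monotonicity gives, as in [2, Proposition 2.2(b)],
$$0\le\rho\langle u^k-u^*,Tu^k-Tu^*\rangle\le\langle z^k-z^*,Gz^k\rangle\longrightarrow0.$$
Expanding the convergent quantity $\|z^k-z^*\|^2$ proves (b). Call its limit $\ell$.

In (c), the sequence $\{Tu^k\}$ converges strongly, so (b) applies. In (d), we have $\limsup d_k^2\le\ell\le(1+\rho^2L^2)\liminf d_k^2$. In (e), passing to a subsequence shows that $\ell=0$. ∎

## 3. A Construction of Orbits

We first construct relaxed proximal point orbits. We then show that their images under injective positive contractions are, asymptotically, runs of (2.1).

Let $Y\ne\{0\}$ be a separable real Hilbert space with orthonormal basis $\{f_j\}$. Let $\Omega$ be the corresponding product of real lines, with the standard Gaussian measure and coordinates $\omega_j$. Put $W(p)=\sum_j\langle p,f_j\rangle\omega_j$ for $p\in Y$. Regard $X=L^2(\Omega;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\mathbb E[f\bar g]$; it is separable and infinite dimensional. The classical Gaussian embedding $\Phi(p)=\exp(\mathrm iW(p))$ satisfies
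$$\langle\Phi(p),\Phi(q)\rangle=\exp(-\|p-q\|^2/2),\qquad\|\Phi(p)-\Phi(q)\|\le\|p-q\|.\tag{3.1}$$

Write $\Delta p^k=p^{k+1}-p^k$. For $\Lambda>1$, call a sequence $\{p^k\}\subset Y$ *$\Lambda$-admissible* if $\|p^k\|\to\infty$, $\sum_k\|\Delta p^k\|^2\le1/\Lambda$, and
$$\|p^{k+1}-p^{l+1}\|^2+\Lambda\|\Delta p^k-\Delta p^l\|^2\le\|p^k-p^l\|^2,\quad\forall k,l\ge0.\tag{3.2}$$

The idea of prescribing an orbit and extending the map afterwards comes from [7]. The case $Y=\mathbb R$ of the next lemma is close to the construction in [10]. Theorem 4.3 will need an infinite-dimensional $Y$.

**Lemma 3.1.** *For each $\eta>0$ there is $\Lambda>1$, depending only on $\eta$ and $\gamma$, with the following property. If $\{p^k\}$ is $\Lambda$-admissible, then there are a monotone $\eta$-Lipschitz map $F:X\to X$ whose only zero is $0$, and a sequence $x^k\rightharpoonup0$, such that*
$$(I+F)x^{k+1}=(I+F)x^k-\gamma Fx^k,\qquad Fx^k\to0,\qquad\|x^k-\Phi(p^k)\|\to0.\tag{3.3}$$

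*Proof.* Put $c=1/\eta$. Choose $\beta\ge1$ with $(\beta+1)\gamma/2-1\ge2c$, and set $A=160\beta$ and $\Lambda=A^2$.

By (3.2) with $l=k+1$, the numbers $r_k=\|\Delta p^k\|$ are nonincreasing. They are positive because $\{p^k\}$ is unbounded. Define
$$\kappa_k=Ar_k^2,\qquad R_k=\prod_{j\ge k}(1+\kappa_j),\qquad\xi^k=\Phi(p^k),\qquad\zeta^k=R_k\xi^k.$$
Then $Ar_0\le1$, $\kappa_k\le r_k$, $1\le R_k\le2$, and $R_k$ decreases strictly to $1$. Moreover,
$$\Delta\zeta^k=R_{k+1}g^k,\qquad g^k:=\Delta\xi^k-\kappa_k\xi^k,\qquad\|g^k\|\le2r_k.$$
By (3.1), $\langle\xi^k,\xi^j\rangle\to0$ for each fixed $j$, so $\xi^k\rightharpoonup0$.

Introduce an extra index $\infty$, with $\infty+1=\infty$ and $\zeta^\infty=0$. We claim that
$$D:=\|\zeta^k-\zeta^l\|^2-\|\zeta^{k+1}-\zeta^{l+1}\|^2\ge\beta\|\Delta\zeta^k-\Delta\zeta^l\|^2,\quad0\le k<l\le\infty.\tag{3.4}$$
For $l=\infty$, this follows from $D\ge\kappa_k$ and $\|\Delta\zeta^k\|\le4r_k$.

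For finite $l$, put $\psi(t)=2-2\exp(-t^2/2)$ and
$$s=\|p^k-p^l\|,\quad s'=\|p^{k+1}-p^{l+1}\|,\quad h=\|\Delta p^k-\Delta p^l\|,\quad m=R_{k+1}-R_{l+1}.$$
We have $s'\le s$ and $\|\zeta^k-\zeta^l\|^2=(R_k-R_l)^2+R_kR_l\psi(s)$. Since $R_k-R_l\ge(1+\kappa_k)m\ge0$ and $R_kR_l\ge(1+\kappa_k)R_{k+1}R_{l+1}$, it follows that
$$D\ge\kappa_km^2+\kappa_k\psi(s)+\psi(s)-\psi(s').\tag{3.5}$$
If $s\ge1$, then $D\ge Ar_k^2/2$, while $\|\Delta\zeta^k-\Delta\zeta^l\|^2\le64r_k^2$. Thus (3.4) holds.

Suppose that $s<1$. As a function of $t^2\in[0,1]$, $\psi$ has derivative at least $1/2$. Hence (3.2) and (3.5) give
$$D\ge\tfrac A2\,(r_k^2m^2+r_k^2s^2+h^2).\tag{3.6}$$
Pointwise on $\Omega$,
$$|\Delta\xi^k-\Delta\xi^l|\le|W(\Delta p^k-\Delta p^l)|+|W(p^k-p^l)|\,|W(\Delta p^l)|.$$
Since $\mathbb E\,W(p)^4=3\|p\|^4$, we get $\|\Delta\xi^k-\Delta\xi^l\|\le h+\sqrt3\,r_ks$. Also $\kappa_k-\kappa_l\le2Ar_0h\le2h$ and $\kappa_l\|\xi^k-\xi^l\|\le r_ks$. Therefore $\|g^k-g^l\|\le3h+3r_ks$, and
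$$\|\Delta\zeta^k-\Delta\zeta^l\|^2=\|mg^k+R_{l+1}(g^k-g^l)\|^2\le(2r_km+6r_ks+6h)^2\le76(r_k^2m^2+r_k^2s^2+h^2).$$
Together with (3.6), this proves (3.4).

Now put $y^k=-\Delta\zeta^k/\gamma$ and $x^k=\zeta^k-y^k$. Then $y^k\to0$, $x^k-\xi^k\to0$, and $y^k\ne0$ for finite $k$. Expanding (3.4) yields
$$\langle x^k-x^l,y^k-y^l\rangle\ge2c\|y^k-y^l\|^2,\quad0\le k,l\le\infty.\tag{3.7}$$
Recall that $F$ is *$c$-cocoercive* if $\langle x-x',Fx-Fx'\rangle\ge c\|Fx-Fx'\|^2$ on its domain. This is equivalent to nonexpansiveness of $I-2cF$, so such maps extend to $X$ by (iv). Let $\mathcal F$ be the set of $c$-cocoercive maps $F:X\to X$ with $Fx^k=y^k$ for $0\le k\le\infty$. By (3.7), $\mathcal F$ contains a map $F_0$ that is even $2c$-cocoercive.

It remains to remove the unwanted zeros. Suppose that $q\ne0$ and $F_0q=0$. Then $\langle x^k-q,y^k\rangle\ge2c\|y^k\|^2$, so for $\varepsilon>0$,
$$\langle x^k-q,y^k-\varepsilon q\rangle-c\|y^k-\varepsilon q\|^2\ge\tfrac c2\|y^k\|^2+\varepsilon\bigl(\langle q-x^k,q\rangle-3c\varepsilon\|q\|^2\bigr).$$
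For small $\varepsilon$, the right side is nonnegative for all $k\le\infty$. Indeed, $\langle q-x^k,q\rangle\ge\|q\|^2/2$ except at finitely many finite indices, and at these $y^k\ne0$. Thus some member of $\mathcal F$ sends $q$ to $\varepsilon q$.

The open sets $\{q:Fq\ne0\}$, $F\in\mathcal F$, therefore cover $X\setminus\{0\}$. By separability, countably many maps $F_1,F_2,\dots$ suffice. The map $F=\sum_{n\ge1}2^{-n}F_n$ is monotone and $\eta$-Lipschitz, vanishes at $0$, and satisfies (3.3). Finally, $\langle Fq,q\rangle\ge c\sum_n2^{-n}\|F_nq\|^2>0$ for $q\ne0$. ∎

The next lemma rests on Spingarn's partial inverse [15]. The use of a resolvent average to combine single-valuedness with a full domain comes from [16].

**Lemma 3.2.** *Let $F$ and $\{x^k\}$ be as in Lemma 3.1. Let $M$ be an injective self-adjoint operator on $X$ with $0\le M\le I$, and put $N=(I-M^2)^{1/2}$ and $K=X\times\{0\}$. There is a monotone hemicontinuous map $T:X\times X\to X\times X$ such that $0$ is the only solution of (1.2) and*
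$$u^k=(Mx^k,NFx^k)\tag{3.8}$$
*satisfies (2.1) with $\varphi=\iota_K$. If $M\ge\mu I$ for some $\mu>0$, then $T$ can be chosen Lipschitz with constant $\rho^{-1}\bigl(\sqrt{\mu^{-2}-1}+\eta\mu^{-2}\bigr)$.*

*Proof.* We may take $\rho=1$ and divide $T$ by $\rho$ at the end. The map $Ux=(Mx,Nx)$ is a linear isometry. Put $b^k=(MFx^k,Nx^k)$. Then
$$u^k+b^k=U(x^k+Fx^k),\qquad u^k-P_K(u^k-b^k)=UFx^k.$$
By (3.3), equation (2.1) holds as soon as $Tu^k=b^k$ for all $k$.

If $M\ge\mu I$, then $C=NM^{-1}$ is self-adjoint and $\|C\|\le\sqrt{\mu^{-2}-1}$. Define
$$T(u_1,u_2)=\bigl(M^{-1}F(M^{-1}u_1)-Cu_2,\ Cu_1\bigr).$$
This map is monotone and has the stated Lipschitz constant. Since $I-N^2=M^2$, it sends $u^k$ to $b^k$. A point solves (1.2) exactly when $u_2=0$ and $F(M^{-1}u_1)=0$, that is, when it is $0$.

In the general case, let $\Sigma=2P_K-I$ and $Q=2(I+F)^{-1}-I$, so that $Q(x+Fx)=x-Fx$. The map $Q_1=\Sigma UQU^*$ is nonexpansive. Hence $J_1=(I+Q_1)/2$ is the resolvent of a maximal monotone operator $T_1$. Substitution gives
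$$J_1(u^k+b^k)=u^k,\qquad J_10=0.\tag{3.9}$$

We check that $J_1$ is injective. If $J_1z=J_1z'$, then $\|z-z'\|=\|Q_1z-Q_1z'\|\le\|U^*(z-z')\|$, whence $z-z'=UU^*(z-z')$. Write $U^*z=x+Fx$ and $U^*z'=x'+Fx'$. The first component of $J_1z-J_1z'$ is then $M(x-x')$. Thus $x=x'$, and so $z=z'$.

Let $B$ be a closed ball, centered at $0$ and of radius $R>0$, that contains all $b^k$. By (iii), $T_2=(T_1^{-1}+\partial\iota_B)^{-1}$ is maximal monotone. Its resolvent $J_2$ also satisfies (3.9), and $\|z-J_2z\|\le R$ for all $z$. The map $J=(J_1+J_2)/2$ is firmly nonexpansive, and
$$2\langle Jz-Jz',z-z'\rangle\ge\|J_1z-J_1z'\|^2,\qquad2\langle Jz,z\rangle\ge\|z\|^2-R\|z\|.$$
So $J$ is injective and, by (ii), onto. Consequently $T=J^{-1}-I$ is single valued, everywhere defined, and maximal monotone, hence hemicontinuous. By (3.9), $Tu^k=b^k$ and $T0=0$.

Finally, let $u$ solve (1.2), so that $u\in K$ and $Tu\in K^\perp$. For $z=u+Tu$ we have
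$$z=\Sigma(2J-I)z=\tfrac12\Sigma Q_1z+\tfrac12\Sigma(2J_2-I)z.$$
Both averaged vectors have norm at most $\|z\|$, so both equal $z$. Thus $z=UQU^*z$, and $U^*z$ is a fixed point of $Q$, that is, a zero of $F$. It follows that $z=0$ and $u=0$. ∎

These examples can be transferred to any separable infinite-dimensional $H$. Given a unitary map $V:X\times X\to H$, a number $a>0$, and a point $w\in H$, replace $T$, $K$, and $u^k$ by
$$aVT\bigl(V^*(\cdot-w)/a\bigr),\qquad w+VK,\qquad w+aVu^k.\tag{3.10}$$
This preserves (2.1) and the Lipschitz constant, and the unique solution becomes $w$.

## 4. Prescribed Errors and Prescribed Subsequences

In this section $H$ is separable and infinite dimensional, and $\rho>0$ and $\gamma\in(0,2)$ are arbitrary. We begin with a converse to Proposition 2.2, in the spirit of the theorem of Greenbaum, Pták, and Strakoš [17] on the convergence curves of GMRES.

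**Theorem 4.1.** *Let $\{d_k\}$ be a bounded, nonnegative, slow sequence.*

(a) *There are a closed subspace $K$, a monotone hemicontinuous $T:H\to H$, and a starting point such that $u^*=0$ is the only solution of (1.2) and the iterates (2.1) satisfy*
$$\|u^k-u^*\|-d_k\longrightarrow0.$$

(b) *If $L>0$ and $\limsup_kd_k<\sqrt{1+\rho^2L^2}\,\liminf_kd_k$, then $T$ can be chosen $L$-Lipschitz.*

*Proof.* By (3.10), we may assume that $\limsup d_k$ is $0$ or $1$. In case (a), put $\eta=1$ and let $\tilde d_k$ be the point of $[1/(k+1),1]$ nearest to $d_k$. In case (b), the upper limit is $1$ and $\mu:=\liminf d_k>0$. We then choose $\eta>0$ with
$$\sqrt{\mu^{-2}-1}+\eta\mu^{-2}\le\rho L,$$
and let $\tilde d_k$ be the point of $[\mu,1]$ nearest to $d_k$. In both cases $\tilde d_k-d_k\to0$. Let $\Lambda$ be given by Lemma 3.1.

Take $\{r_k\}$ as in (2.3), enlarged so that $r_k\ge1/(k+1)$. For $n\ge1$, choose $\varepsilon_n>0$ with $\sum_k\min\{r_k^2,\varepsilon_n\}\le2^{-n}$, and put
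$$\hat r_k=\Bigl(\sum_{n\ge1}\min\{r_k^2,\varepsilon_n\}\Bigr)^{1/2}.$$
This sequence is nonincreasing and square summable, and $\hat r_k/r_k\to\infty$. With $q=1-1/\Lambda$, define
$$\sigma_k=\delta\max_{j\le k}q^{k-j}\hat r_j,\qquad p^k=\sum_{j<k}\sigma_j.$$
Since $\sum_k\sigma_k^2\le\delta^2(1-q^2)^{-1}\sum_k\hat r_k^2$, we can fix $\delta>0$ so that $\sum_k\sigma_k^2\le1/\Lambda$. We have $q\sigma_k\le\sigma_{k+1}\le\sigma_k$ and $r_k=o(\sigma_k)$. In particular, $p^k\to\infty$.

For $k<l$, summing $\sigma_j-\sigma_{j+1}\le\sigma_j/\Lambda$ gives $0\le\sigma_k-\sigma_l\le(p^l-p^k)/\Lambda$. Therefore
$$(p^l-p^k)^2-(p^{l+1}-p^{k+1})^2\ge(\sigma_k-\sigma_l)(p^l-p^k)\ge\Lambda(\sigma_k-\sigma_l)^2.$$
Thus $\{p^k\}$ is $\Lambda$-admissible in $Y=\mathbb R$. Let $F$ and $\{x^k\}$ be given by Lemma 3.1.

Multiplication by the square root of the Gaussian density, followed by the Fourier transform, identifies $X$ with $L^2(\mathbb R;\mathbb C)$. It takes $\Phi(t)$ to the translate $\phi(\cdot-t)$ of a fixed unit vector $\phi$. In this representation, let $M$ be multiplication by the function $m$ that equals $\tilde d_k$ on $[p^k,p^{k+1})$ and $1$ on $(-\infty,0)$. Then $M$ is injective and $0\le M\le I$. In case (b), also $M\ge\mu I$.

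Fix $t\in\mathbb R$. For large $k$, let $l$ be the index with $p^k+t\in[p^l,p^{l+1})$. Then $l\to\infty$ with $k$, and $|p^l-p^k|\le|t|+\sigma_0$. As $r_j=o(\sigma_j)$, we obtain $d_l-d_k\to0$. Hence $m(p^k+t)-d_k\to0$, and dominated convergence gives
$$\|M\Phi(p^k)-d_k\Phi(p^k)\|^2=\int|m(p^k+t)-d_k|^2|\phi(t)|^2\,dt\longrightarrow0.$$
By (3.3), the sequence (3.8) satisfies $\|u^k\|-d_k\to0$. Lemma 3.2 and (3.10) complete the proof. ∎

*Remark 4.2.* For $0<\alpha<1/2$ and $a>1$, the sequence $d_k=a+\sin(k^\alpha)$ is slow. Varying $a$ in Theorem 4.1(b) shows that the constant in Proposition 2.2(d) is best possible for all $\rho,L>0$ and $\gamma\in(0,2)$. We do not decide whether it is attained with a positive lower limit. In particular, inequality (2.21) of [2], the key step of the convergence proof there, fails for Lipschitz operators with arbitrarily small constants.

For $1/2\le\alpha<1$, no error sequence is asymptotic to $a+\sin(k^\alpha)$. Indeed, (2.3) forces $r_k=o(k^{-1/2})$, so the error changes by $o(1)$ during the $O(\sqrt k)$ steps following step $k$.

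We next prescribe the positions of the iterates. The admissible sequence used for this purpose is a damped version of an orbit of Edelstein's fixed point free isometry [18].

**Theorem 4.3.** *Let $w_n\rightharpoonup w$ in $H$. There are a closed affine subspace $K$, a monotone hemicontinuous $T:H\to H$, a starting point, and indices $k_1<k_2<\cdots$ such that $w$ is the only solution of (1.2) and the iterates (2.1) satisfy*
$$\|u^{k_n}-w_n\|\longrightarrow0.$$

*Proof.* By (3.10), we may assume that $w=0$ and $\|w_n\|\le1/4$. Let $\Lambda$ be given by Lemma 3.1 for $\eta=1$.

*Step 1: grouping the targets.* Let $\{\mathbf e_m\}_{m\ge1}$ be an orthonormal basis of $H$, and let $P_m$ be the projection onto the span of its first $m$ elements. Put $m_{-1}=m_0=n_0=0$. For $j=1,2,\dots$, choose first $n_j>n_{j-1}$ and then $m_j>m_{j-1}$ so that
$$\|P_{m_{j-1}}w_n\|\le2^{-j}\quad(n>n_j),\qquad\|w_n-P_{m_j}w_n\|\le2^{-j}\quad(n\le n_j).$$
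Set
$$I_j=\{n:n_{j-1}<n\le n_j\},\qquad E_j=\operatorname{span}\{\mathbf e_m:m_{j-2}<m\le m_j\}.$$
For $n\in I_j$, put $w_n'=P_{E_j}w_n$. Then $w_n-w_n'\to0$. Each basis vector lies in two of the spaces $E_j$, so the summation map $\mathcal S:\bigoplus_jE_j\to H$ has norm at most $\sqrt2$.

Identify $E_j$ with $\mathbb R^{\nu_j}$. Since $\|2w_n'\|\le1/2<\exp(-1/2)$, there are $h_n\in E_j$ with
$$\exp(-\|h_n\|^2/2)\,h_n=2w_n',\qquad n\in I_j.\tag{4.1}$$

*Step 2: a curve for each group.* Fix $j$ and rationally independent real numbers $\theta_1,\dots,\theta_{\nu_j}$. Consider the curve in $\mathbb C^{\nu_j}$ given by
$$\pi_j(t)=\Bigl(c_j\bigl(1-\exp(-(\delta_j+\mathrm i\theta_l)t)\bigr)\Bigr)_{1\le l\le\nu_j}.$$
We claim that there are $c_j\ge1$, $\delta_j>0$, and strictly increasing positive times $t_n$, $n\in I_j$, such that
$$\|\pi_j(t_n)-\mathrm ih_n\|<2^{-j}.\tag{4.2}$$
Indeed, $c(1-\exp(-\mathrm ih/c))\to\mathrm ih$ as $c\to\infty$ for real $h$. So for large $c_j$, the torus $\{\zeta:|\zeta_l-c_j|=c_j\text{ for all }l\}$ is at distance less than $2^{-j}$ from each of the finitely many points $\mathrm ih_n$. When $\delta_j=0$, every tail of $\pi_j$ is dense in this torus by Kronecker's theorem, which provides the times $t_n$. The inequalities (4.2) persist for small $\delta_j>0$.

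Note that $\pi_j(0)=0$ and $\pi_j(t)\to c_j\mathbf 1$ as $t\to\infty$, where $\mathbf 1=(1,\dots,1)$.

*Step 3: an admissible sequence.* Regard $Y=\bigoplus_j\mathbb C^{\nu_j}$ as a real Hilbert space. We shall take
$$p^k=\bigl(\pi_j(\varepsilon_jk)\bigr)_{j\ge1},\qquad k_n=\lfloor t_n/\varepsilon_j\rfloor\quad(n\in I_j).$$
The coordinates of $p^k$ are $c_j(1-\lambda_{j,l}^k)$, where $\lambda_{j,l}=\exp(-(\delta_j+\mathrm i\theta_l)\varepsilon_j)$. Choose $\varepsilon_1,\varepsilon_2,\dots>0$ successively, each so small that the indices $k_n$ defined so far are strictly increasing and
$$\sum_l\frac{c_j^2|1-\lambda_{j,l}|^2}{1-|\lambda_{j,l}|^2}\le\frac{2^{-j}}\Lambda,\tag{4.3}$$
$$\|\pi_j(\varepsilon_jk_n)-\mathrm ih_n\|<2^{-j},\qquad\sum_{s<j}\|\pi_s(\varepsilon_sk_n)-c_s\mathbf 1\|<2^{-j}\qquad(n\in I_j),\tag{4.4}$$
$$\|\pi_j(\varepsilon_jk_n)\|<2^{-j}\qquad(n\le n_{j-1}).\tag{4.5}$$
This is possible because, as $\varepsilon_j\to0$, the left side of (4.3) is $O(\varepsilon_j)$, while $k_n\to\infty$ and $\varepsilon_jk_n\to t_n$ for $n\in I_j$.

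The left side of (4.3) is the contribution of block $j$ to $\sum_k\|\Delta p^k\|^2$. This sum is therefore at most $1/\Lambda$, and $p^k\in Y$ because $p^0=0$. Since $c_j\ge1$, (4.3) also gives $|\lambda_{j,l}|^2+\Lambda|1-\lambda_{j,l}|^2\le1$, which proves (3.2) coordinate by coordinate. Every coordinate tends to a number $c_j\ge1$, so $\|p^k\|\to\infty$. Hence $\{p^k\}$ is $\Lambda$-admissible.

Let $F$ and $\{x^k\}$ be given by Lemma 3.1. Put $a_j=(c_1\mathbf 1,\dots,c_{j-1}\mathbf 1,0,\dots)$, and place $\mathrm ih_n$ in block $j$ for $n\in I_j$. By (4.4) and (4.5), $\|p^{k_n}-a_j-\mathrm ih_n\|\le3\cdot2^{-j}$. Consequently
$$\|x^{k_n}-\Phi(a_j+\mathrm ih_n)\|\longrightarrow0\qquad(n\in I_j,\ n\to\infty).\tag{4.6}$$

*Step 4: recovering the targets by a linear map.* Let $g_{j,l}$ be the value of $W$ at the vector with entry $\mathrm i$ in position $(j,l)$ and zeros elsewhere. These are independent standard Gaussian variables. They are independent of the family $\{W(a_s)\}$, because the $a_s$ have real entries. Hence the functions $\chi_{j,l}=\mathrm ig_{j,l}\Phi(a_j)$ are orthonormal in $X$.

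For a standard Gaussian $g$ we have $\mathbb E[g\exp(\mathrm itg)]=\mathrm it\exp(-t^2/2)$. So for $h\in\mathbb R^{\nu_j}$ placed in block $j$,
$$\langle\Phi(a_j+\mathrm ih),\chi_{s,l}\rangle=\begin{cases}\exp(-\|h\|^2/2)\,h_l,&s=j,\\0,&s\ne j.\end{cases}$$
Define $A_0:X\to H$ by $A_0x=\frac12\mathcal S\bigl((\langle x,\chi_{j,l}\rangle)_{j,l}\bigr)$. Then $\|A_0\|\le1/\sqrt2$, and (4.1) and (4.6) give
$$A_0x^{k_n}-w_n'\longrightarrow0.\tag{4.7}$$

*Step 5: making the map injective.* Partition the positive even integers into consecutive sets $\Gamma_1,\Gamma_2,\dots$ with $|\Gamma_s|=s$. Put $v_s=s^{-1/2}\sum_{j\in\Gamma_s}\mathbf e_{m_j}$, and let $Z$ be the closed span of these orthonormal vectors. For $j\ge2$, the space $E_j$ contains exactly one vector $\mathbf e_{m_l}$ with $l$ even. If $l\in\Gamma_s$, then the restriction of $P_Z$ to $E_j$ has norm $s^{-1/2}$. Hence $P_Zw_n'\to0$.

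Let $D:X\to Z$ send the $s$th element of an orthonormal basis of $X$ to $2^{-s}v_{2s}$, and put
$$A=(I-P_Z)A_0+D.$$
The two summands have orthogonal ranges, so $A$ is injective and $\|A\|\le1$. Its range is orthogonal to $v_1,v_3,v_5,\dots$. Since $D$ is compact and $x^k\rightharpoonup0$, (4.7) gives $Ax^{k_n}-w_n\to0$.

In the polar decomposition $A=V_0M$, the operator $M$ is injective with $0\le M\le I$, and $V_0:X\to H$ is an isometry whose range has infinite codimension. Extend $V_0$ to a unitary map $V:X\times X\to H$ with $V(x,0)=V_0x$. Lemma 3.2 and (3.10) now provide a problem in $H$ whose iterates are $Ax^k+V(0,NFx^k)$. The second term tends to $0$, and the theorem follows. ∎

*Remark 4.4.* Hemicontinuity cannot be replaced by continuity in Theorem 4.1(a) or Theorem 4.3. For continuous $T$, Proposition 2.2(e) excludes both the error curve $1+\sin(k^{1/4})$ and the target sequence $\mathbf e_1,0,\mathbf e_2,0,\dots$.

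## 5. A Counterexample for Two Convex Sets

Iteration (2.2) also makes sense for set-valued maximal monotone $T$. With $T=\partial\iota_U$, $\varphi=\iota_K$, and $\gamma=1$, it is the classical Douglas–Rachford algorithm for finding a point in $U\cap K$:
$$u^k=P_Uz^k,\qquad z^{k+1}=z^k-u^k+P_K(2u^k-z^k).\tag{5.1}$$
In the example of Bùi, Luo, and Wang [12], $U$ is a hyperplane, $K$ is Hundal's cone, and the error tends to a positive constant. In the following example the error returns arbitrarily close to zero infinitely often and rises again each time. Passing mass from one coordinate to the next, ever more slowly, is the device of Baillon [19] and Hundal [9]. Here it is carried out by a skew tridiagonal matrix.

**Theorem 5.1.** *In $\ell^2$, with coordinates indexed by $n\ge0$, put $\tau_n=100^{-2^n}$ and*
$$U=\{x:x_n=0\text{ for odd }n\},$$
$$K=\{x:x_n\ge0\text{ for even }n,\ \ x_n\ge\tau_{n-1}x_{n-1}-\tau_nx_{n+1}\text{ for odd }n\}.$$
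*Then $K$ is a closed convex cone and $U\cap K=\{0\}$. The iteration (5.1) started at $z^0=\mathbf e_0$ satisfies $z^k\rightharpoonup0$ and*
$$\liminf_{k\to\infty}\|u^k\|=0,\qquad\limsup_{k\to\infty}\|u^k\|=\lim_{k\to\infty}\|z^k\|\ge\frac{\sqrt3}2.$$

*Proof.* Clearly $K$ is a closed convex cone. The even coordinates of a point of $U\cap K$ are nonnegative and nondecreasing, so they vanish.

Define $(Sx)_n=\tau_nx_{n+1}-\tau_{n-1}x_{n-1}$, omitting the second term when $n=0$. The operator $S$ is bounded and skew, and it maps each of $U$ and $U^\perp$ into the other. With $\ell^2_+$ denoting the nonnegative cone,
$$K=\{p-Sp+q:\ p\in U\cap\ell_+^2,\ q\in U^\perp\cap\ell_+^2\}.$$

We first show that one step of (5.1) takes $z$ to $z'=(I+S+\partial\iota_{\ell_+^2})^{-1}z$, which exists by (i) and (iii). The vectors $z'$ and $y=z'+Sz'-z$ are nonnegative and have disjoint supports. Decompose $z=u+b$, $z'=u'+b'$, and $y=y_U+y_\perp$ along $U\oplus U^\perp$. Then
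$$v:=z'-b=u'-Su'+y_\perp\in K,\qquad u-b-v=Sb'-b'-y_U.$$
For $x=p-Sp+q\in K$, skewness gives
$$\langle u-b-v,x\rangle=-\langle y_U,p\rangle-\langle b',q\rangle\le0,$$
with equality at $x=v$. Thus $v=P_K(u-b)$, as required.

In coordinates, the iteration is therefore
$$z_n^{k+1}=\max\{0,\ z_n^k+\tau_{n-1}z_{n-1}^{k+1}-\tau_nz_{n+1}^{k+1}\}.\tag{5.2}$$
Since $\langle z-z',z'\rangle=\langle Sz'-y,z'\rangle=0$, we also have
$$\|z^{k+1}\|^2=\|z^k\|^2-\|z^{k+1}-z^k\|^2\le1.\tag{5.3}$$
By (5.2), $0\le z_m^{k+1}\le z_m^k+\tau_nz_{m-1}^{k+1}$ for $m>n$. Hence
$$\|(z_m^k)_{m>n}\|\le k\tau_n.\tag{5.4}$$

Put $k_0=0$ and $k_{n+1}=k_n+5/\tau_n$. Then $k_{n+1}\le6/\tau_n$, so
$$k_{n+1}\tau_{n+1}\le6\tau_n\le0.06.\tag{5.5}$$
We prove by induction on $n$ that
$$z_m^k=0\quad\text{whenever }m<n\text{ and }k\ge k_n.\tag{5.6}$$
This is vacuous for $n=0$. Assume it for all indices up to $n$. For $l\le n$ and $k\ge k_l$, (5.2) then gives $\|z^{k+1}-z^k\|\le2\tau_l$. By (5.3),
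$$\|z^k\|^2\ge1-20\sum_{l\ge0}\tau_l>\frac34,\qquad k\le k_{n+1}.\tag{5.7}$$
Combining (5.4)–(5.7), we get
$$\max\{z_n^k,z_{n+1}^k\}\ge\frac12,\qquad k_n\le k\le k_{n+1}.\tag{5.8}$$

Let $c_k=z_{n+1}^k+k\tau_{n+1}$ and $k'=k_n+1/\tau_n$. By (5.2), $c_{k+1}\ge c_k+\tau_nz_n^{k+1}$, so $\{c_k\}$ is nondecreasing. If $c_{k'}<1/2$, then (5.8) gives $z_n^k\ge1/2$ for $k_n\le k\le k'$, and summation gives $c_{k'}\ge1/2$, a contradiction. Thus $c_{k'}\ge1/2$, and (5.5) shows that $z_{n+1}^k\ge1/4$ for $k'\le k\le k_{n+1}$.

During these $4/\tau_n$ steps, (5.2) yields $z_n^{k+1}\le\max\{0,z_n^k-\tau_n/4\}$. Hence $z_n^{k_{n+1}}=0$. This coordinate is nonincreasing after time $k_n$, so it remains zero. The induction is complete.

By (5.3) and (5.6), $z^k\rightharpoonup0$. By (5.3) and (5.7), $\|z^k\|$ decreases to a limit $R\ge\sqrt3/2$. Finally, (5.4)–(5.6) give $z^{k_n}-R\mathbf e_n\to0$. So $\|u^{k_n}\|$ tends to $0$ along odd $n$ and to $R$ along even $n$. Since $\|u^k\|\le\|z^k\|$, the proof is complete. ∎

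*Remark 5.2.* As pointed out in [2, Remark 2.1], several published proofs of strong convergence fail because they extract a norm-convergent subsequence from a bounded sequence. Theorems 4.1(a) and 5.1 show that, without continuity of $T$, even the existence of such a subsequence would not give strong convergence of $\{u^k\}$.
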